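# A Short Proof of the Channel Inversion Comparison for a Primitive Gaussian Diamond MIMO Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Xu, Wong, Caire and Shamai analyzed quantized channel inversion (QCI) for two oblivious relays with MIMO Rayleigh fading. Their central result compares the scheme with parallel scalar Gaussian channels: under the same entrywise Gaussian quantization, QCI has no larger compression rates and no smaller bottleneck rate. We derive both statements from one inequality, the subadditivity of conditional entropy. The proof needs no determinant, no maximum-entropy theorem and no case analysis. For a white Gaussian input and independent Gaussian relay noises, it applies to any number of relays and to any fading law under which the channel matrices have full column rank.

## I. Introduction

When a base station is split into remote radio units and a central processor, the uplink signals reach the decoder through fronthaul links of finite capacity. The radio units typically do not know the codebook, so they act as *oblivious* relays. With one relay, the trade-off between fronthaul rate and communication rate is the *information bottleneck* (IB) problem [1]. Its distributed version (D-IB), with several relays, is treated in [2], [3].

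If the channel state is known only at the relays, describing it also consumes fronthaul capacity. This setting was studied for one scalar relay in [4], one MIMO relay in [5], two scalar relays in [6], and two MIMO relays in [7]. In the QCI scheme, a relay inverts its channel and reports only a rounded noise power for each transmit antenna. Inversion makes the noises of different antennas dependent, so the resulting rates are hard to compute. The main technical result of [7], its Lemma 1, says that treating these noises as independent is conservative, both for the objective and for every bottleneck constraint. Its one-relay predecessor is [5, Lemma 4].

The proof in [7, Appendix A] handles the constraints one relay subset at a time, using Gaussian entropy bounds, block covariance matrices, a Schur complement and Hadamard's inequality. It then gives a separate argument for the objective. This paper replaces all of these steps by one. Group the variables by transmit antenna. Each group has exactly the same law in the true system as in the parallel Gaussian system (superscript $\mathrm g$), and in the latter the groups are independent. Therefore

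$$h(\boldsymbol u|\boldsymbol v)\le\sum_i h(u_i|v_i)=h(\boldsymbol u^{\rm g}|\boldsymbol v^{\rm g}),$$

and two choices of $(\boldsymbol u,\boldsymbol v)$ give the two halves of the lemma.

The inequality is the textbook single-letterization step; see [8] and, for its mutual information forms, [9, Theorem 5.1]. Matching the laws of single entries is also the idea by which [7], following [5], treats the objective. What we add is that the same idea, applied jointly to all relays, settles every compression constraint as well.

## II. Problem Formulation

A source with $M$ antennas is heard by the relays $k\in\mathcal K=\{1,\dots,K\}$. Relay $k$ has $N_k$ antennas and a noiseless link of finite capacity $C_k$ to the destination. It knows $\boldsymbol H_k\in\mathbb C^{N_k\times M}$ and receives

$$\boldsymbol y_k=\boldsymbol H_k\boldsymbol x+\boldsymbol n_k, \tag{1}$$

where $\boldsymbol x\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_M)$, $\boldsymbol n_k\sim\mathcal{CN}(\boldsymbol 0,\sigma^2\boldsymbol I_{N_k})$ and $\sigma^2>0$. A subscript $\mathcal T\subseteq\mathcal K$ collects the variables of the relays in $\mathcal T$, and $\overline{\mathcal T}=\mathcal K\setminus\mathcal T$.

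We assume that $\boldsymbol x,\boldsymbol n_1,\dots,\boldsymbol n_K$ and $\boldsymbol H_{\mathcal K}$ are mutually independent. The law of $\boldsymbol H_{\mathcal K}$ is arbitrary. The model of [7] is the case $K=2$ with i.i.d. Rayleigh fading.

Each relay forms a representation $\boldsymbol z_k$ from $(\boldsymbol y_k,\boldsymbol H_k)$ and private randomness. The D-IB problem of [7] is

$$\max_{\{p(\boldsymbol z_k|\boldsymbol y_k,\boldsymbol H_k)\}}\ I(\boldsymbol x;\boldsymbol z_{\mathcal K}) \tag{2a}$$

$$\text{s.t.}\quad I(\boldsymbol y_{\mathcal T},\boldsymbol H_{\mathcal T};\boldsymbol z_{\mathcal T}|\boldsymbol z_{\overline{\mathcal T}})\le\sum_{k\in\mathcal T}C_k,\quad\forall\,\mathcal T\subseteq\mathcal K. \tag{2b}$$

The objective is the *bottleneck rate*, and the left sides of (2b) are the *compression rates*.

## III. Achievable Schemes

We recall the two schemes of [7] and prove the lemma that accompanies each. Every noise vector added below is obtained by scaling the entries of a fresh $\mathcal{CN}(\boldsymbol 0,\boldsymbol I_M)$ vector that is independent of everything else.

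### A. Quantized channel inversion scheme with full column rank

Suppose that every $\boldsymbol H_k$ has rank $M$ almost surely. Under Rayleigh fading, this is the condition $M\le\min_kN_k$ of [7]. Relay $k$ computes

$$(\boldsymbol H_k^H\boldsymbol H_k)^{-1}\boldsymbol H_k^H\boldsymbol y_k=\boldsymbol x+\tilde{\boldsymbol n}_k. \tag{3}$$

Given $\boldsymbol H_{\mathcal K}$, the $i$-th entry of $\tilde{\boldsymbol n}_k$ is $\mathcal{CN}(0,a_{k,i})$, where $a_{k,i}=\sigma^2[(\boldsymbol H_k^H\boldsymbol H_k)^{-1}]_{i,i}$.

Let $\mathcal B$ be a finite set of positive levels that includes $+\infty$, and let $\lceil a\rceil_{\mathcal B}=\min\{b\in\mathcal B:b\ge a\}$. The relay adds Gaussian noise of variance $\lceil a_{k,i}\rceil_{\mathcal B}-a_{k,i}$ to the $i$-th entry of (3), which gives

$$\hat{\boldsymbol x}_k=\boldsymbol x+\hat{\boldsymbol n}_k. \tag{4}$$

It reports the levels $\tilde{\boldsymbol A}_k=\operatorname{diag}\{\lceil a_{k,1}\rceil_{\mathcal B},\dots,\lceil a_{k,M}\rceil_{\mathcal B}\}$ to the destination. This matrix is called $\tilde{\boldsymbol A}_k^{(1)}$ in [7].

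The entries of $\hat{\boldsymbol n}_k$ are in general dependent. The *auxiliary system* has the same levels, but its noise entries are independent given these levels:

$$\hat{\boldsymbol x}_k^{\rm g}=\boldsymbol x+\hat{\boldsymbol n}_k^{\rm g},\qquad \hat{\boldsymbol n}_k^{\rm g}\sim\mathcal{CN}(\boldsymbol 0,\tilde{\boldsymbol A}_k). \tag{5}$$

Both systems are quantized in the same way:

$$\hat{\boldsymbol z}_k=\hat{\boldsymbol x}_k+\hat{\boldsymbol w}_k,\qquad \hat{\boldsymbol z}_k^{\rm g}=\hat{\boldsymbol x}_k^{\rm g}+\hat{\boldsymbol w}_k,\qquad \hat{\boldsymbol w}_k\sim\mathcal{CN}(\boldsymbol 0,\operatorname{diag}\{d_{k,1},\dots,d_{k,M}\}). \tag{6}$$

The variances $d_{k,i}\in(0,+\infty]$ may be any functions of $\tilde{\boldsymbol A}_{\mathcal K}$. Infinite variance means that an entry is not sent. Precisely, if $\lceil a_{k,i}\rceil_{\mathcal B}$ or $d_{k,i}$ is infinite, entry $i$ is deleted from $\hat{\boldsymbol z}_k$, $\hat{\boldsymbol z}_k^{\rm g}$ and $\hat{\boldsymbol w}_k$. If the level is infinite, it is also deleted from (4) and (5). This covers the quantizers of [7], since zero variance on an entry that is sent would require an infinite compression rate.

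**Lemma 1** ([7, Lemma 1] for two relays and Rayleigh fading). *In the model of Section II, let every $\boldsymbol H_k$ have rank $M$ almost surely. Then the signals (4)–(6) satisfy, for every $\mathcal T\subseteq\mathcal K$,*

$$I(\hat{\boldsymbol x}_{\mathcal T};\hat{\boldsymbol z}_{\mathcal T}|\hat{\boldsymbol z}_{\overline{\mathcal T}},\tilde{\boldsymbol A}_{\mathcal K})\le I(\hat{\boldsymbol x}^{\rm g}_{\mathcal T};\hat{\boldsymbol z}^{\rm g}_{\mathcal T}|\hat{\boldsymbol z}^{\rm g}_{\overline{\mathcal T}},\tilde{\boldsymbol A}_{\mathcal K}), \tag{7}$$

$$I(\boldsymbol x;\hat{\boldsymbol z}_{\mathcal K}|\tilde{\boldsymbol A}_{\mathcal K})\ge I(\boldsymbol x;\hat{\boldsymbol z}^{\rm g}_{\mathcal K}|\tilde{\boldsymbol A}_{\mathcal K}). \tag{8}$$

*Proof.* See Appendix A. ∎

Lemma 1 turns a design for the parallel scalar channels into a lower bound for (2). For this purpose each relay must choose its variances from its own levels. Let $B_k\ge H(\tilde{\boldsymbol A}_k)$ be the rate set aside for the levels, for instance the sum of their $M$ individual entropies, as in [7].

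**Corollary 1.** *In the setting of Lemma 1, suppose that each $d_{k,i}$ depends only on $\tilde{\boldsymbol A}_k$ and that*

$$I(\hat{\boldsymbol x}^{\rm g}_{\mathcal T};\hat{\boldsymbol z}^{\rm g}_{\mathcal T}|\hat{\boldsymbol z}^{\rm g}_{\overline{\mathcal T}},\tilde{\boldsymbol A}_{\mathcal K})\le\sum_{k\in\mathcal T}(C_k-B_k),\quad\forall\,\mathcal T\subseteq\mathcal K. \tag{9}$$

*Then the optimal value of (2) is at least $I(\boldsymbol x;\hat{\boldsymbol z}^{\rm g}_{\mathcal K}|\tilde{\boldsymbol A}_{\mathcal K})$.*

*Proof.* Take $\boldsymbol z_k=(\tilde{\boldsymbol A}_k,\hat{\boldsymbol z}_k)$, which relay $k$ can generate. Given $(\hat{\boldsymbol z}_{\overline{\mathcal T}},\tilde{\boldsymbol A}_{\mathcal K})$, we have the Markov chain $(\boldsymbol y_{\mathcal T},\boldsymbol H_{\mathcal T})\to\hat{\boldsymbol x}_{\mathcal T}\to\hat{\boldsymbol z}_{\mathcal T}$. The chain rule and data processing give

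$$I(\boldsymbol y_{\mathcal T},\boldsymbol H_{\mathcal T};\boldsymbol z_{\mathcal T}|\boldsymbol z_{\overline{\mathcal T}})\le\sum_{k\in\mathcal T}H(\tilde{\boldsymbol A}_k)+I(\hat{\boldsymbol x}_{\mathcal T};\hat{\boldsymbol z}_{\mathcal T}|\hat{\boldsymbol z}_{\overline{\mathcal T}},\tilde{\boldsymbol A}_{\mathcal K}),$$

so (7) and (9) imply (2b). Since $\boldsymbol x$ is independent of $\tilde{\boldsymbol A}_{\mathcal K}$, the bottleneck rate $I(\boldsymbol x;\boldsymbol z_{\mathcal K})$ equals the left side of (8). ∎

### B. MMSE-based scheme

The other lemma of [7] is stated there with a reference to the scalar argument in [6]. It also follows from subadditivity, now taken over the relays, and it needs no rank assumption. Let $\bar{\boldsymbol x}_k=\mathbb E[\boldsymbol x|\boldsymbol y_k,\boldsymbol H_k]$ and $\boldsymbol z_k=\bar{\boldsymbol x}_k+\boldsymbol q_k$, where $\boldsymbol q_k\sim\mathcal{CN}(\boldsymbol 0,D_k\boldsymbol I_M)$ for a constant $0<D_k<\infty$.

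**Lemma 2** ([7, Lemma 2] for two relays and Rayleigh fading). *If $I(\bar{\boldsymbol x}_k;\boldsymbol z_k)\le C_k$ for all $k$, then $I(\bar{\boldsymbol x}_{\mathcal T};\boldsymbol z_{\mathcal T}|\boldsymbol z_{\overline{\mathcal T}})\le\sum_{k\in\mathcal T}C_k$ for all $\mathcal T\subseteq\mathcal K$.*

*Proof.* The computation made in [6, (36)] for a single relay applies to every subset:

$$I(\bar{\boldsymbol x}_{\mathcal T};\boldsymbol z_{\mathcal T}|\boldsymbol z_{\overline{\mathcal T}})=h(\boldsymbol z_{\mathcal T}|\boldsymbol z_{\overline{\mathcal T}})-h(\boldsymbol q_{\mathcal T})\le\sum_{k\in\mathcal T}\big[h(\boldsymbol z_k)-h(\boldsymbol q_k)\big]=\sum_{k\in\mathcal T}I(\bar{\boldsymbol x}_k;\boldsymbol z_k).$$

The entropies are finite because $D_k>0$ and $\mathbb E\|\bar{\boldsymbol x}_k\|^2\le M$. ∎

## IV. Comparison with the Earlier Proof

Avoiding determinants also removes a faulty step. For $\mathcal T=\{1,2\}$, the proof in [7, Appendix A] uses Hadamard's inequality to discard the covariance between the two relays, and identifies the result with the covariance determinant of $\hat{\boldsymbol z}^{\rm g}_{\mathcal K}$. However, the two auxiliary outputs share $\boldsymbol x$. For $M=1$, with both levels and both quantization variances equal to $1$, the two quantities are

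$$\det\begin{bmatrix}3&0\\0&3\end{bmatrix}=9\qquad\text{and}\qquad\det\begin{bmatrix}3&1\\1&3\end{bmatrix}=8.$$

Grouping by antenna keeps the dependence between relays and discards only the dependence between antennas.

Under Rayleigh fading, the covariance approach can be repaired. Changing the sign of a column of $\boldsymbol H_k$ preserves its law and its levels, so the noise entries are uncorrelated given the levels. That route relies on a symmetry of the fading and on the conditional maximum-entropy theorem. The proof in Appendix A uses neither.

## V. Conclusions

Both QCI inequalities of [7] follow from subadditivity of conditional entropy across the transmit antennas. In the model of Section II, they hold for any number of relays and any fading law with full column rank. The informed receiver upper bound, the optimization of the scalar rate allocations and the evaluation of the MMSE rate in [7] are separate from its two lemmas and have not been revisited here.

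## Appendix A: Proof of Lemma 1

The levels $\tilde{\boldsymbol A}_{\mathcal K}$ take finitely many values. Condition throughout on one value of positive probability; the lemma then follows by averaging. This fixes the variances $d_{k,i}$ and the set of entries that are sent.

All entropies below are finite, with entropy $0$ assigned to an empty vector. Indeed, $(\boldsymbol x,\hat{\boldsymbol z}_{\mathcal K})$ is the nondegenerate Gaussian vector $(\boldsymbol x,\{\boldsymbol x+\hat{\boldsymbol w}_k\}_k)$ plus an independent vector of finite variance, and so is $(\boldsymbol x,\hat{\boldsymbol z}^{\rm g}_{\mathcal K})$.

Fix an antenna $i$, and let $k$ range over the relays that send entry $i$. Given $\boldsymbol H_{\mathcal K}$, the variables $x_i$, $\{\hat n_{k,i}\}_k$ and $\{\hat w_{k,i}\}_k$ are mutually independent, with laws $\mathcal{CN}(0,1)$, $\mathcal{CN}(0,\lceil a_{k,i}\rceil_{\mathcal B})$ and $\mathcal{CN}(0,d_{k,i})$. This joint law depends only on the fixed levels, so it is unchanged by averaging over $\boldsymbol H_{\mathcal K}$. It is also the joint law in the auxiliary system. Hence

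$$(x_i,\hat z_{\mathcal K,i})\ \text{ and }\ (x_i,\hat z^{\rm g}_{\mathcal K,i})\ \text{ have the same law.} \tag{10}$$

Let $\boldsymbol u$ and $\boldsymbol v$ be disjoint collections of the vectors $\boldsymbol x,\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_K$. Write $u_i$ and $v_i$ for the tuples of their $i$-th entries, and add a superscript $\mathrm g$ when each $\hat{\boldsymbol z}_k$ is replaced by $\hat{\boldsymbol z}^{\rm g}_k$. Then

$$h(\boldsymbol u|\boldsymbol v)\overset{(a)}{\le}\sum_{i=1}^M h(u_i|v_i)\overset{(b)}{=}\sum_{i=1}^M h(u_i^{\rm g}|v_i^{\rm g})\overset{(c)}{=}h(\boldsymbol u^{\rm g}|\boldsymbol v^{\rm g}). \tag{11}$$

Here $(a)$ uses the chain rule and the fact that conditioning does not increase entropy. Step $(b)$ is (10). Step $(c)$ holds because the $M$ tuples $(x_i,\hat z^{\rm g}_{\mathcal K,i})$ are independent.

Finally, $\hat{\boldsymbol w}_{\mathcal T}$ is independent of $(\hat{\boldsymbol x}_{\mathcal T},\hat{\boldsymbol z}_{\overline{\mathcal T}})$, so the two rates are

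$$I(\hat{\boldsymbol x}_{\mathcal T};\hat{\boldsymbol z}_{\mathcal T}|\hat{\boldsymbol z}_{\overline{\mathcal T}})=h(\hat{\boldsymbol z}_{\mathcal T}|\hat{\boldsymbol z}_{\overline{\mathcal T}})-h(\hat{\boldsymbol w}_{\mathcal T}),\qquad I(\boldsymbol x;\hat{\boldsymbol z}_{\mathcal K})=h(\boldsymbol x)-h(\boldsymbol x|\hat{\boldsymbol z}_{\mathcal K}).$$

The auxiliary system satisfies the same identities, with the same $h(\hat{\boldsymbol w}_{\mathcal T})$ and $h(\boldsymbol x)$. Thus (11) with $(\boldsymbol u,\boldsymbol v)=(\hat{\boldsymbol z}_{\mathcal T},\hat{\boldsymbol z}_{\overline{\mathcal T}})$ gives (7), and (11) with $(\boldsymbol u,\boldsymbol v)=(\boldsymbol x,\hat{\boldsymbol z}_{\mathcal K})$ gives (8). ∎
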